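\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\wt}{wt}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\cev}[1]{\overleftarrow{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Worst-case list size in the reconstruction of multiple strings from prefix-suffix compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Chen characterized the multisets of $h$ binary strings of length $n$ and weight $\bar w$ that are determined, up to reversal, by their prefix-suffix compositions. We ask how many multisets can share the same compositions. For fixed $h$ and $\bar w=\lfloor n/2\rfloor$, we show that the maximum is $\Theta(\Lambda_h^{n/4})$ for an explicit integer $\Lambda_h$, and that this remains true when the weights are unrestricted. For $h\to\infty$ with $\ln h=o(n)$ and $\bar w/n\to\rho\in(0,1)$, we write the maximum as a fraction $e^{-\Delta}$ of all multisets and find a transition at $h\asymp n^{3/2}\ln n$. Below it $\Delta$ has order $n(h\ln^2h)^{1/3}$, and above it $\Delta$ has order $n^{3/2}\ln h\sqrt{\ln(h/(n^{3/2}\ln n))}$. We determine the leading constant on both sides of the transition, and the order of $\Delta$ at the transition itself.
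\end{abstract}

\section{Introduction}

Synthetic polymers can store digital data as sequences of two kinds of monomers with different masses. The data are read by a mass spectrometer, which breaks the molecules and weighs the fragments \cite{al2017}. In an idealized model, the mass of a fragment reveals its composition, that is, how many zeros and ones it contains. When several polymers are read together, the reader is not told which fragment came from which polymer, so one readout may have many explanations.

The study of reconstruction from compositions began with \cite{acharya}, where the compositions of all substrings of a single string are given. Besides identifying lengths at which reconstruction is unique, the authors of \cite{acharya} bounded the largest number of strings with the same compositions. The authors of \cite{gabrys} introduced the model in which only prefixes and suffixes are observed, pooled over as many as $h$ strings, and constructed codes of rate approaching $1/h$ for it. Joint encoding of $h$ strings and error correction were studied in \cite{chen}. For a single uncoded string, \cite{ye} described all strings with the same prefix-suffix compositions and gave a formula for their number.

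The work closest to ours is that of Yang and Chen \cite{yang}, who considered $h$ uncoded strings of the same weight. They represented the strings and their reversals by $2h$ lattice paths, and used the rotational symmetry of these paths to characterize unique reconstruction up to reversal. They also gave an algorithm that lists every multiset compatible with the given compositions, and noted that its running time is exponential in general. To our knowledge, the largest possible size of this list has not been studied for any $h\geq2$.

In this paper, we determine how large the list can be. Our first result (Theorem~\ref{thm:fixed}) concerns fixed $h$. For strings of length $n$ and weight $\lfloor n/2\rfloor$, and also for strings of unrestricted weights, the largest list has size $\Theta(\Lambda_h^{n/4})$, where
\begin{equation}\label{eq:Lambda}
\Lambda_h:=\max\left\{\prod_{i=1}^{r-1}\binom{e_i+e_{i+1}}{e_i}\;\middle|\; r\geq1,\ e_1,\ldots,e_r\in\mathbb Z_{>0},\ \sum_{i=1}^re_i=2h\right\}.
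\end{equation}
For one, two and three strings, this gives the orders $2^{n/4}$, $9^{n/4}$ and $54^{n/4}$.

Our second and main result (Theorem~\ref{thm:main}) concerns strings of weight $\bar w=(\rho+o(1))n$ with $0<\rho<1$, when $h\to\infty$ and $\ln h=o(n)$. Suppose the largest list contains a fraction $e^{-\Delta}$ of all multisets. Then $\Delta$ is the least amount of information, in nats, that a readout can give about a uniformly chosen multiset. The multiset itself carries $\Theta(nh)$ nats, whereas we prove that
\[
\Delta=(1+o(1))\,\frac n4\big(6\pi^2\rho(1-\rho)\,h\ln^2h\big)^{1/3}\qquad\text{if }h=o(n^{3/2}\ln n).
\]
This law fails when $h/(n^{3/2}\ln n)\to\infty$, and we find the law that replaces it, again with its leading constant. For $h=\Theta(n^{3/2}\ln n)$ we obtain only the order of $\Delta$.

The path representation, the step counts and the median weight used below all come from \cite{yang}. We use the symmetry of constant-weight strings in two further ways. It gives an exact product formula for the number of ordered reconstructions, and it turns a relative entropy arising from that formula into a Dirichlet form. The resulting competition between the cost of confining a walk and the number of sites it visits is familiar from the work of Donsker and Varadhan \cite{dv}. The exponents $1/3$ and $2/3$ arise for a similar reason in the return probability of random walk on $\mathbb Z\wr\mathbb Z$ \cite{psc}.

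Section~\ref{sec:pre} sets up the problem and proves the product formula. Section~\ref{sec:fixed} treats fixed $h$, and Section~\ref{sec:growing} treats growing $h$. Section~\ref{sec:end} lists the cases that remain open. Two estimates for a single random string are proved in the appendices.

\section{Notation and preliminaries}\label{sec:pre}

We write $[n]=\{1,\ldots,n\}$ and $\llb n\rrb=\{0,\ldots,n\}$. A binary string $\bm t$ has weight $\wt(\bm t)$, reversal $\cev{\bm t}$, and length-$l$ prefix $\bm t[l]$. A string of length $l$ and weight $w$ has \emph{composition} $(l-w,w)$. For a multiset $H$ of $h$ strings of length $n$, let $M(H)$ be the multiset of the $2nh$ compositions of their nonempty prefixes and suffixes. Throughout, $M$ denotes a multiset of this form. Two multisets of strings belong to the same \emph{class} if one is obtained from the other by reversing some of its strings.

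\begin{defn}
The \emph{list} $\mathcal H(M)$ is the set of classes of multisets $H$ with $M(H)=M$. Let $L(n,h)$ be the maximum of $|\mathcal H(M(H))|$ over all multisets $H$ of $h$ strings of length $n$. Let $L(n,\bar w,h)$ be the maximum over those $H$ in which every string has weight $\bar w$.
\end{defn}

The compositions of length $n$ reveal the weights of the strings. So if one multiset in the list has constant weight $\bar w$, then all of them do, and we say that $M$ has constant weight $\bar w$.

We identify a string $\bm t$ of length $k$ with the \emph{path} $l\mapsto\wt(\bm t[l])$, $l\in\llb k\rrb$. For $l\in[n]$ and $w\in\mathbb Z$, let $a_{l,w}$ be the multiplicity of $(l-w,w)$ in $M$. Set $a_{0,0}=2h$ and $a_{0,w}=0$ for $w\neq0$. We call $l$ the \emph{level} and $w$ the \emph{height} of the point $(l,w)$.

\begin{defn}
A \emph{$k$-decomposition} of $M$ is an ordered tuple $(f_1,\ldots,f_{2h})$ of paths of length $k$ such that exactly $a_{l,w}$ of them pass through $(l,w)$, for all $l\leq k$ and all $w$. A \emph{solution} to $M$ is an $n$-decomposition in which $f_{2j-1}$ and $f_{2j}$ are the paths of a string and of its reversal, for each $j\in[h]$. Let $F_k(M)$ be the number of $k$-decompositions and $T(M)$ the number of solutions.
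\end{defn}

Solutions are the cumulative weight functions that solve $M$ in the sense of \cite{yang}. They correspond bijectively to ordered $h$-tuples of strings with compositions $M$. A class accounts for at most $2^hh!$ such tuples, and so
\begin{equation}\label{eq:TH}
\frac{T(M)}{2^hh!}\leq|\mathcal H(M)|\leq T(M).
\end{equation}

In a decomposition, let $b_{l,w}$ and $c_{l,w}$ be the numbers of paths that enter $(l,w)$ from $(l-1,w)$ and from $(l-1,w-1)$, respectively. Then
\begin{equation}\label{eq:flow}
a_{l,w}=c_{l,w}+b_{l,w},\qquad a_{l-1,w}=b_{l,w}+c_{l,w+1}.
\end{equation}
As observed in \cite[Sec.~II]{yang}, these \emph{step counts} depend only on $M$, because $c_{l,w}=\sum_{v\geq w}(a_{l,v}-a_{l-1,v})$. Put
\[
\alpha_l=\prod_wa_{l,w}!,\qquad\beta_l=\prod_wb_{l,w}!\,c_{l,w}!.
\]

\begin{prop}\label{prop:F}
For $k\in[n]$, we have
\[
F_k(M)=\prod_{l=0}^{k-1}\prod_w\binom{a_{l,w}}{c_{l+1,w+1}}=\prod_{l=1}^k\frac{\alpha_{l-1}}{\beta_l}.
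\]
\end{prop}
\begin{proof}
To extend an $l$-decomposition by one level, we choose, for each $w$, which $c_{l+1,w+1}$ of the $a_{l,w}$ paths at height $w$ rise. By \eqref{eq:flow}, every such choice gives an $(l+1)$-decomposition.
\end{proof}

Now suppose $M$ has constant weight $\bar w$. The rotation
\begin{equation}\label{eq:rot}
(l,w)\mapsto(n-l,\bar w-w)
\end{equation}
exchanges the paths $f_{2j-1}$ and $f_{2j}$ of any solution. It therefore preserves the numbers $a_{l,w}$ and the number of paths along each step. In particular, $M$ is determined by the $a_{l,w}$ with $l\leq n/2$.

The \emph{median weight} of a path $f$ of length $n$ is $\frac12(f(\lfloor n/2\rfloor)+f(\lceil n/2\rceil))$. It specifies the middle point of the path if $n$ is even, and the middle step if $n$ is odd. Hence the number $d_\mu$ of paths of median weight $\mu$ is the same in all $n$-decompositions. By considering a solution, we see that $d_\mu=d_{\bar w-\mu}$ and that $d_{\bar w/2}$ is even. The next proposition shows that $T(M)$ is essentially the square root of $F_n(M)$.

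\begin{prop}\label{prop:T}
Let $M$ have constant weight $\bar w$. Let $z=d_{\bar w/2}/2$ and $u_j=4^{-j}\binom{2j}{j}$. Then
\[
T(M)^2=\frac{u_z}{u_h}F_n(M)\leq2\sqrt h\,F_n(M).
\]
\end{prop}
\begin{proof}
Assign median weights to the labels in $[2h]$, using each value $\mu$ exactly $d_\mu$ times. Let $G$ be the number of ways to extend the paths from the middle to level $0$ with the prescribed counts. Any two assignments differ by a relabeling, so $G$ does not depend on the assignment. By \eqref{eq:rot}, there are also $G$ extensions to level $n$. Thus
\[
F_n(M)=\frac{(2h)!}{\prod_\mu d_\mu!}\,G^2.
\]
In a solution, the median weights of $f_{2j-1}$ and $f_{2j}$ sum to $\bar w$. Given an assignment with this property, each of the $G$ extensions to level $0$ yields exactly one solution, since the right half of each path must be the rotated left half of its partner. To specify such an assignment, we give each $j\in[h]$ an unordered pair $\{\mu,\bar w-\mu\}$, and then order the $h-z$ pairs with $\mu\neq\bar w/2$. Hence
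\[
T(M)=\frac{2^{h-z}\,h!}{z!\prod_{\mu<\bar w/2}d_\mu!}\,G.
\]
The identity follows from $\prod_\mu d_\mu!=(2z)!\prod_{\mu<\bar w/2}(d_\mu!)^2$. The inequality follows from $u_z\leq1$ and $u_h\geq1/(2\sqrt h)$.
\end{proof}

For example, if $H=\{010101\}$, then $F_6(M)=8$ and $z=0$, so $T(M)=4$. The four strings are $010101$, $100110$ and their reversals.

\section{List size for a fixed number of strings}\label{sec:fixed}

This section is devoted to the following theorem, in which $\Lambda_h$ is given by \eqref{eq:Lambda}.

\begin{theorem}\label{thm:fixed}
For all $h\geq1$ and $n\geq4h$,
\[
\frac{\Lambda_h^{\lfloor n/4\rfloor-h}}{2^hh!}\leq L(n,\lfloor n/2\rfloor,h)\leq L(n,h)\leq\sqrt{(2h)!}\;\Lambda_h^{\lceil n/2\rceil/2}.
\]
In particular, for fixed $h$, both $L(n,\lfloor n/2\rfloor,h)$ and $L(n,h)$ are $\Theta(\Lambda_h^{n/4})$.
\end{theorem}

The values $\Lambda_1=2$, $\Lambda_2=9$ and $\Lambda_3=54$ are attained at $(1,1)$, $(1,2,1)$ and $(1,2,2,1)$. In general, dynamic programming over the partial sum and the last entry computes $\Lambda_h$ with $O(h^3)$ arithmetic operations.

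\subsection{Upper bound}

The number of choices at a single level can be as large as $\binom{2h}{h}$, but the paths must then be gathered again before such a choice can be repeated. We account for this by sharing each $\alpha_l$ equally between the steps before and after level $l$.

\begin{lemma}\label{le:fixed-up}
For every $M$, of constant weight or not, and every $k\in[n]$, we have $F_k(M)^2\leq(2h)!\,\Lambda_h^k$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:F},
\[
F_k(M)^2=\frac{\alpha_0}{\alpha_k}\prod_{l=1}^k\frac{\alpha_{l-1}\alpha_l}{\beta_l^2},
\]
and $\alpha_0/\alpha_k\leq(2h)!$. Fix $l$ and consider the sequence $(e_0,e_1,e_2,\ldots)=(c_{l,0},b_{l,0},c_{l,1},b_{l,1},\ldots)$, which has sum $2h$ and first entry $0$. By \eqref{eq:flow}, the sums of adjacent entries are $a_{l,0},a_{l-1,0},a_{l,1},a_{l-1,1},\ldots$. Therefore
\[
\frac{\alpha_{l-1}\alpha_l}{\beta_l^2}=\prod_{i\geq0}\binom{e_i+e_{i+1}}{e_i}.
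\]
Deleting the zero entries does not decrease this product, so it is at most $\Lambda_h$.
\end{proof}

A string is determined by its prefix and its suffix of length $\lceil n/2\rceil$. Hence $T(M)\leq F_{\lceil n/2\rceil}(M)$, and the upper bound in Theorem~\ref{thm:fixed} follows from \eqref{eq:TH} and Lemma~\ref{le:fixed-up}.

\subsection{Lower bound}

The bound for one level can be met at almost all levels simultaneously, because a second step can restore the shape that the paths had before the first.

\begin{lemma}\label{le:fixed-low}
If $n\geq4h$, then some $M$ of constant weight $\lfloor n/2\rfloor$ satisfies $T(M)\geq\Lambda_h^{\lfloor n/4\rfloor-h}$.
\end{lemma}
\begin{proof}
Let $(e_1,\ldots,e_r)$ attain $\Lambda_h$, and set $e_i=0$ for $i\notin[r]$. The numbers $x_w=e_{2w+1}+e_{2w+2}$ sum to $2h$ and vanish unless $0\leq w<h$. Put $k=\lfloor n/4\rfloor-h$. We build $2h$ labeled strings in three stages.

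First, fix initial segments so that exactly $x_w$ of the strings begin with $1^w0^{h-w}$.

Second, perform $k$ rounds of two steps each. Suppose that after $i$ rounds there are $x_w$ paths at height $i+w$, for every $w$. In the first step, choose $e_{2w+2}$ of these paths to rise. There are now $e_{2w}+e_{2w+1}$ paths at height $i+w$. In the second step, choose $e_{2w+1}$ of them to rise. This leaves $x_w$ paths at height $i+1+w$, as the next round requires. The number of choices in a round is
\[
\prod_w\binom{e_{2w+1}+e_{2w+2}}{e_{2w+2}}\binom{e_{2w}+e_{2w+1}}{e_{2w+1}}=\Lambda_h.
\]

Third, append $1^{h-w}0^w$ to each string whose path is at height $k+w$.

We obtain $\Lambda_h^k$ distinct tuples $(\bm s_1,\ldots,\bm s_{2h})$ of strings of length $2\lfloor n/4\rfloor$ and weight $\lfloor n/4\rfloor$. The number of paths through each point is the same for all of these tuples. Fix a string $\bm v$ of length $n-4\lfloor n/4\rfloor$ and weight $\lfloor n/2\rfloor-2\lfloor n/4\rfloor$, and let $\bm t_j=\bm s_{2j-1}\,\bm v\,\cev{\bm s_{2j}}$ for $j\in[h]$. The resulting tuples $(\bm t_1,\ldots,\bm t_h)$ are distinct, have constant weight $\lfloor n/2\rfloor$, and have the same $a_{l,w}$ for $l\leq n/2$. By \eqref{eq:rot}, they have the same compositions.
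\end{proof}

Together with \eqref{eq:TH}, Lemma~\ref{le:fixed-low} completes the proof of Theorem~\ref{thm:fixed}.

\section{List size for a growing number of strings}\label{sec:growing}

In this section, the parameters run through a sequence along which
\begin{equation}\label{eq:regime}
n\to\infty,\qquad p:=\bar w/n\to\rho\in(0,1),\qquad h\to\infty,\qquad\ln h=o(n).
\end{equation}
Put $q=1-p$, $\sigma=\sqrt{\rho(1-\rho)}$, $B=\binom n{\bar w}$ and $Z=B^h/(2^hh!)$. By Lemma~\ref{le:labels} below, the total number of classes of multisets of constant weight $\bar w$ is $(1+o(1))Z$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, and define $\Delta$ by $L(n,\bar w,h)=Ze^{-\Delta}$.
\begin{enumerate}[label=(\roman*)]
\item\label{i} If $h/(n^{3/2}\ln n)\to0$, then
\[
\Delta=(1+o(1))\,\frac n4\big(6\pi^2\sigma^2h\ln^2h\big)^{1/3}.
\]
\item\label{ii} If $h/(n^{3/2}\ln n)\to\infty$, then
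\[
\Delta=(1+o(1))\,\frac{\pi\sigma}{12\sqrt2}\,n^{3/2}\,\ln h\,\sqrt{\ln\frac{h}{n^{3/2}\ln n}}.
\]
\item\label{iii} If $h=\Theta(n^{3/2}\ln n)$, then $\Delta=\Theta(h)$.
\end{enumerate}
\end{theorem}

Let us first explain informally where the two laws come from. The largest list corresponds to the most likely compositions of $h$ random strings. Prescribing the exact value of $a_{l,w}$ costs about $\frac12\ln a_{l,w}$ nats at each occupied point with $l\leq n/2$, so it pays to keep the paths in a small region. If the region is a strip of width $V$, this confinement costs about $\pi^2\sigma^2hn/(2V^2)$ nats. The two costs balance when $V$ has order $(h/\ln h)^{1/3}$. At $h\asymp n^{3/2}\ln n$, this width reaches the natural spread $\sqrt n$ of a random path, and beyond that point the strip is replaced by an ellipse.

Throughout the proof, $\eps\in(0,1/10)$ is fixed, and is sent to zero after $n\to\infty$. Implied constants may depend on $\rho$. They depend on $\eps$ only where this is shown by a subscript. Terms $o(\cdot)$ are for fixed $\eps$ and are uniform in $M$, $l$ and $w$.

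\subsection{Reduction to random strings}

Let $\mathcal S$ be the set of strings of length $n$ and weight $\bar w$, and let $P$ be the uniform distribution on $\mathcal S$. If $h$ strings are drawn independently from $P$, their compositions equal $M$ with probability $T(M)/B^h$. Define
\[
\Gamma:=-\ln\max_M\frac{T(M)}{B^h},
\]
where, here and below, $M$ has constant weight $\bar w$. The factor $2^hh!$ in \eqref{eq:TH} can be far larger than $e^{\Delta}$, so we need a finer comparison between classes and solutions.

\begin{lemma}\label{le:labels}
The total number of classes is $(1+o(1))Z$. Moreover, $(1-o(1))\Gamma-\ln3\leq\Delta\leq\Gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:TH}, there are at least $Z$ classes, and $\Delta\leq\Gamma$.

A class is a multiset of $h$ orbits $\{\bm t,\cev{\bm t}\}$. Say that it has \emph{defect} $k$ if it contains exactly $h-k$ distinct orbits of size two. By permuting and reversing one representative of each of these orbits, we see that such a class accounts for at least $2^{h-k}(h-k)!\geq2^hh!\,(2h)^{-k}$ ordered tuples.

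There are at most $\sqrt B$ palindromes in $\mathcal S$, since joining the left half of one to the right half of another maps pairs of palindromes injectively into $\mathcal S$. In a class of defect $k$, each of the remaining $k$ orbits is a palindrome or a repeat. So the number of classes of defect $k$ is at most
\[
\frac{(B/2)^{h-k}}{(h-k)!}\,(h+\sqrt B)^k\leq Z\left(\frac{2h(h+\sqrt B)}{B}\right)^k\leq Ze^{-\gamma_0nk}
\]
for some $\gamma_0=\gamma_0(\rho)>0$ and all large $n$, by \eqref{eq:regime}. Summing over $k$ proves the first statement.

Let $K=\lfloor\Gamma/(\gamma_0n)\rfloor$. Counting the classes of defect at most $K$ and those of larger defect separately, we obtain, for every $M$,
\[
|\mathcal H(M)|\leq Z\big((2h)^Ke^{-\Gamma}+2e^{-\gamma_0n(K+1)}\big)\leq3Z(2h)^Ke^{-\Gamma}.
\]
Finally, $K\ln(2h)\leq\Gamma\ln(2h)/(\gamma_0n)=o(\Gamma)$.
\end{proof}

It remains to estimate $\Gamma$. For a random string $\bm t$, write $X_l=\wt(\bm t[l])$ and $S_l=X_l-pl$. Let $R$ be the distribution of $n$ independent bits of mean $p$, so that $P$ is $R$ conditioned on $X_n=\bar w$. By Stirling's formula, $R(X_k=w)=O(k^{-1/2})$ for all $w$, and
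\begin{equation}\label{eq:local}
R(X_k=pk+x)=k^{-1/2}\exp\left(-\frac{x^2}{2pqk}+O\Big(1+\frac{|x|^3}{k^2}\Big)\right)
\end{equation}
when $k\to\infty$, $x=o(k)$ and $pk+x$ is an integer.

In case~\ref{i}, we use the notation
\begin{equation}\label{eq:W}
W=\left(\frac{6\pi^2\sigma^2h}{\ln h}\right)^{1/3},\qquad
\tau=\frac12W\ln h=\min_{V>0}\left(\frac{\pi^2\sigma^2h}{V^2}+\frac V3\ln h\right),
\end{equation}
where the minimum is attained at $V=W$. The hypothesis gives $h/\ln h=o(n^{3/2})$, and hence $W^2=o(n)$ and $h=o(n\tau)$. We must show that $\Gamma=(1+o(1))n\tau/2$.

In case~\ref{ii}, we use the notation
\[
\lambda=\ln\frac h{n^{3/2}\ln n},\qquad
\Psi=\frac{\pi\sigma}{12\sqrt2}\,n^{3/2}\sqrt\lambda\,\ln h,\qquad
y_l=\sqrt{\frac{2\sigma^2\lambda\,l(n-l)}{n}}.
\]
Here $\lambda\to\infty$ and $\lambda\leq\ln h=o(n)$, and we must show that $\Gamma=(1+o(1))\Psi$. Let $\bar a_{l,w}=2hP(X_l=w)$, which is the mean of $a_{l,w}$ for $h$ random strings, and let
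\[
\Omega=\{(l,w)\in\mathbb Z^2\mid\eps n\leq l\leq(1-\eps)n,\ |w-pl|\leq(1-\eps)y_l\}.
\]
Note that $|\Omega|=O(\Psi/\ln h)$. The following consequence of \eqref{eq:local} is proved in Appendix~\ref{app:ellipse}.

\begin{lemma}\label{le:ellipse}
In case~\ref{ii}, for large $n$ we have $\bar a_{l,w}\geq e^{\eps\lambda}n\ln n$ for all $(l,w)\in\Omega$. Moreover,
\[
\sum_{(l,w)\in\Omega}\ln\bar a_{l,w}=(4+O(\eps)+o(1))\Psi.
\]
\end{lemma}

\subsection{Upper bound on the list size}

Put $E(M)=\ln(B^{2h}/F_n(M))$. Proposition~\ref{prop:T} gives
\begin{equation}\label{eq:GE}
\Gamma\geq\frac12\min_ME(M)-\frac14\ln(4h).
\end{equation}
We first split $E(M)$ exactly into the two costs described above.

Fix $M$. For $l<n$ and $a_{l,w}>0$, let $\theta_{l,w}=c_{l+1,w+1}/a_{l,w}$. Let $Q$ be the distribution of the Markov path that starts at $(0,0)$ and rises from $(l,w)$ with probability $\theta_{l,w}$. By \eqref{eq:flow}, we have $Q(X_l=w)=a_{l,w}/(2h)$, so $Q$ is supported on $\mathcal S$. We write $D(\cdot\|\cdot)$ for relative entropy, $d(\cdot\|\cdot)$ for its binary version, and $\eta$ for the binary entropy function, all in nats. Define
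\[
\kappa(a,\theta)=a\,\eta(\theta)-\ln\binom a{a\theta}\geq0,\qquad\kappa_{l,w}=\kappa(a_{l,w},\theta_{l,w}).
\]
Sums involving $\theta_{l,w}$ or $\kappa_{l,w}$ run over points with $l<n$ and $a_{l,w}>0$. The entropy of $Q$ equals $\frac1{2h}\sum_{l,w}a_{l,w}\eta(\theta_{l,w})$, and it also equals $\ln B-D(Q\|P)$. Hence Proposition~\ref{prop:F} yields
\begin{equation}\label{eq:split}
E(M)=2h\,D(Q\|P)+\sum_{l,w}\kappa_{l,w}.
\end{equation}

The term $\kappa_{l,w}$ vanishes if all paths leave $(l,w)$ in the same direction. The next lemma shows that a small share of the relative entropy makes up for this.

\begin{lemma}\label{le:site}
Let $\delta=\sigma^2/4$. There are constants $\gamma,C>0$, depending only on $\rho$ and $\eps$, such that
\[
\eps\,a\,d(\theta\|p')+\kappa(a,\theta)\geq\max\left\{\gamma,\ \tfrac12\ln a-C\right\}
\]
for all integers $a\geq1$, all $\theta\in\{0,1/a,\ldots,1\}$ and all $p'\in[2\delta,1-2\delta]$.
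\end{lemma}
\begin{proof}
If $|\theta-p'|\geq\delta$, then the first term is at least $2\eps\delta^2a$ by Pinsker's inequality. Otherwise $\delta<\theta<1-\delta$, and Stirling's formula gives $\kappa(a,\theta)\geq\frac12\ln(2\pi a\theta(1-\theta))$ \cite[Ch.~10, Lemma~7]{ms}. Since $a\theta$ and $a(1-\theta)$ are positive integers, $a\theta(1-\theta)\geq\max\{1/2,\delta^2a\}$. The claim follows in both cases.
\end{proof}

Note that Lemma~\ref{le:site} applies for large $n$ whenever $p'=\rho+o(1)$. For $0\leq l<n$, define
\[
g_l=\sum_w\frac{a_{l,w}}{2h}\,d(\theta_{l,w}\|p).
\]
Also let $\phi_l(w)=\sqrt{a_{l,w}/(2h)}$, a unit vector in $\ell^2(\mathbb Z)$, and write $\mathcal E(\phi)=\sum_w(\phi(w)-\phi(w-1))^2$. A single $g_l$ can vanish however concentrated level $l$ is. The rotational symmetry shows that $g_l$ and $g_{n-1-l}$ cannot both be small in that situation.

\begin{lemma}\label{le:dirichlet}
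For $0\leq l<n$, we have $g_l+g_{n-1-l}\geq pq\,\mathcal E(\phi_l)$.
\end{lemma}
\begin{proof}
For $x\in\{0,1\}$, let $\nu(w,x)=Q(X_l=w,X_{l+1}=w+x)$, and put $r_0=q$ and $r_1=p$. The rotation \eqref{eq:rot} maps the steps between levels $l$ and $l+1$ to those between levels $n-1-l$ and $n-l$. It preserves the slope and the count of each step, and exchanges its two ends. Therefore
\[
g_l=\sum_{w,x}\nu(w,x)\ln\frac{\nu(w,x)}{r_x\phi_l(w)^2},\qquad
g_{n-1-l}=\sum_{w,x}\nu(w,x)\ln\frac{\nu(w,x)}{r_x\phi_{l+1}(w+x)^2}.
\]
Adding these and applying the inequalities of Jensen and Cauchy--Schwarz, we get
\begin{align*}
g_l+g_{n-1-l}&\geq-2\ln\sum_{w,x}r_x\phi_l(w)\phi_{l+1}(w+x)\\
&\geq-\ln\sum_v\big(q\phi_l(v)+p\phi_l(v-1)\big)^2.
\end{align*}
Since $(qs+pt)^2=qs^2+pt^2-pq(s-t)^2$, the last expression equals $-\ln(1-pq\,\mathcal E(\phi_l))$, which is at least $pq\,\mathcal E(\phi_l)$.
\end{proof}

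We are now ready to bound $E(M)$ in the two cases.

\begin{lemma}\label{le:E1}
In case~\ref{i}, $\min_ME(M)\geq(1-o(1))\,n\tau$.
\end{lemma}
\begin{proof}
Let $k=\lfloor(1-\eps)n\rfloor$. On the first $k$ bits, the density of $P$ with respect to $R$ is at most
\[
\frac{\max_wR(X_{n-k}=w)}{R(X_n=\bar w)}=O_\eps(1).
\]
By data processing and the chain rule, it follows that $D(Q\|P)\geq\sum_{l<k}g_l-O_\eps(1)$.

Let $J=\{l\mid\eps n\leq l\leq n-1-\eps n\}$. This set is contained in $\llb k-1\rrb$ and is invariant under $l\mapsto n-1-l$. Define
\[
s_l=\sum_{w:\,a_{l,w}>0}\max\left\{\gamma,\ \tfrac12\ln a_{l,w}-C\right\}.
\]
Using \eqref{eq:split}, then Lemma~\ref{le:site}, and then Lemma~\ref{le:dirichlet}, we obtain
\begin{align}
E(M)&\geq\sum_{l\in J}\big(2h(1-\eps)g_l+s_l\big)-O_\eps(h)\nonumber\\
&\geq(1-\eps)\sum_{l\in J}\big(pq\,h\,\mathcal E(\phi_l)+s_l\big)-O_\eps(h).\label{eq:levels}
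\end{align}
We claim that, for every $l\in J$,
\begin{equation}\label{eq:level}
pq\,h\,\mathcal E(\phi_l)+s_l\geq(1-o(1))\tau.
\end{equation}

We may assume $s_l<\tau$, so that $\phi_l$ is supported on at most $\tau/\gamma$ points. Let $A=h^{2/3}/\ln h$ and $\psi=\max\{\phi_l-\sqrt{A/(2h)},0\}$. Then $\mathcal E(\psi)\leq\mathcal E(\phi_l)$, and
\[
\|\phi_l-\psi\|_2^2\leq\frac\tau\gamma\cdot\frac A{2h}=O_\eps\big((\ln h)^{-1/3}\big).
\]
Hence $\|\psi\|_2=1-o(1)$. Let $V\geq1$ be the size of the support of $\psi$. Every point of this support has $a_{l,w}>A$, and so
\begin{equation}\label{eq:sl}
s_l\geq\left(\tfrac13-o(1)\right)V\ln h.
\end{equation}
The discrete Wirtinger inequality \cite{ftt} states that a function $\chi$ supported on $j$ consecutive integers satisfies $\mathcal E(\chi)\geq4\sin^2\!\big(\frac\pi{2(j+1)}\big)\|\chi\|_2^2$. Applying it to each maximal run in the support of $\psi$ gives
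\begin{equation}\label{eq:wirt}
\mathcal E(\phi_l)\geq(1-o(1))\,4\sin^2\frac\pi{2(V+1)}.
\end{equation}
If $V\leq h^{1/4}$, then $pq\,h\,\mathcal E(\phi_l)$ is at least a constant multiple of $h^{1/2}$, which exceeds $\tau$ for large $h$. Otherwise the right side of \eqref{eq:wirt} is $(1-o(1))\pi^2/V^2$, and \eqref{eq:level} follows from \eqref{eq:sl} and \eqref{eq:W}.

Since $h=o(n\tau)$, inequalities \eqref{eq:levels} and \eqref{eq:level} give $E(M)\geq(1-3\eps-o(1))n\tau$. Let $\eps\to0$.
\end{proof}

In case~\ref{ii}, the loss $O_\eps(h)$ in \eqref{eq:levels} is too large, so we compare $Q$ with $P$ directly.

\begin{lemma}\label{le:E2}
In case~\ref{ii}, $\min_ME(M)\geq(2-o(1))\Psi$.
\end{lemma}
\begin{proof}
We may assume $E(M)\leq2\Psi$. By \eqref{eq:split} and data processing, every level $l$ satisfies
\[
\sum_w\left(a_{l,w}\ln\frac{a_{l,w}}{\bar a_{l,w}}-a_{l,w}+\bar a_{l,w}\right)\leq2h\,D(Q\|P)\leq2\Psi.
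\]
All summands are nonnegative. Call a point $(l,w)\in\Omega$ \emph{light} if $a_{l,w}\leq\bar a_{l,w}/2$. The summand at a light point is at least $\frac12(1-\ln2)\bar a_{l,w}>\bar a_{l,w}/7$. By Lemma~\ref{le:ellipse}, the number of light points over all levels is therefore at most
\[
\frac{14\Psi}{e^{\eps\lambda}\ln n}=o\Big(\frac\Psi{\ln h}\Big),
\]
where we used $\ln h/\ln n\leq\lambda+2$.

Under $P$, a path rises from $(l,w)$ with probability $p_{l,w}=(\bar w-w)/(n-l)$. So the chain rule turns \eqref{eq:split} into
\[
E(M)=\sum_{l,w}\big(a_{l,w}\,d(\theta_{l,w}\|p_{l,w})+\kappa_{l,w}\big).
\]
On $\Omega$ we have $p_{l,w}=\rho+o(1)$, because $y_l=o(n)$. By Lemma~\ref{le:site}, each point of $\Omega$ that is not light contributes at least $\frac12\ln\bar a_{l,w}-O_\eps(1)$ to this sum. All other contributions are nonnegative. Since $\bar a_{l,w}\leq2h$ and $|\Omega|=o(\Psi)$, we conclude that
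\[
E(M)\geq\frac12\sum_{(l,w)\in\Omega}\ln\bar a_{l,w}-o(\Psi).
\]
Apply Lemma~\ref{le:ellipse} and let $\eps\to0$.
\end{proof}

\subsection{Lower bound on the list size}

To find likely compositions, we confine the strings to a subset of $\mathcal S$ and bound the entropy that remains.

\begin{lemma}\label{le:entropy}
Let $\mathcal C\subset\mathcal S$ be nonempty. Let $\tilde a_{l,w}$ be the mean of $a_{l,w}$ when $h$ strings are drawn independently and uniformly from $\mathcal C$. Then
\begin{equation}\label{eq:entropy}
\Gamma\leq h\ln\frac1{P(\mathcal C)}+\frac12\sum_{1\leq l\leq n/2}\ \sum_{w:\,\tilde a_{l,w}>0}\ln\big(35(1+\tilde a_{l,w})\big).
\end{equation}
\end{lemma}
\begin{proof}
Draw the strings from $\mathcal C$. Each contributes $0$, $1$ or $2$ to $a_{l,w}$, so the variance of $a_{l,w}$ is at most $2\tilde a_{l,w}$. An integer random variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ \cite{ct}. Since $4\pi e<35$ and $M$ is determined by the levels $l\leq n/2$, the entropy of $M$ is at most the second term in \eqref{eq:entropy}. Call this term $Y$. Then some value of $M$ has probability at least $e^{-Y}$. When the strings are drawn from $P$ instead, the same value has probability at least $P(\mathcal C)^he^{-Y}$.
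\end{proof}

The two subsets we need are described in the next lemma, whose proof is given in Appendix~\ref{app:confine}.

\begin{lemma}\label{le:confine}
\begin{enumerate}[label=(\alph*)]
\item In case~\ref{i}, let $n_0=\lceil W^2\rceil$. Let $\mathcal C_1$ consist of the strings in $\mathcal S$ with $|S_l|\leq W/2$ for $l\leq n-n_0$ and $|S_l|\leq3W$ for all other $l$. Then
\[
\ln\frac1{P(\mathcal C_1)}\leq(1+o(1))\frac{\pi^2\sigma^2n}{2W^2}.
\]
\item In case~\ref{ii}, let $\mathcal C_2$ consist of the strings in $\mathcal S$ with $|S_l|\leq(1+\eps)y_l$ for $\eps n\leq l\leq(1-\eps)n$ and $|S_l|\leq\sqrt{\eps n\lambda}$ for all other $l$. Then $P(\mathcal C_2)=1-O_\eps(e^{-\lambda})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:Gup}
In case~\ref{i}, $\Gamma\leq(1+o(1))n\tau/2$. In case~\ref{ii}, $\Gamma\leq(1+o(1))\Psi$.
\end{lemma}
\begin{proof}
Note that reversing a string in $\mathcal S$ replaces $S_l$ by $-S_{n-l}$.

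In case~\ref{i}, apply Lemma~\ref{le:entropy} to $\mathcal C_1$. At a level $l$ with $n_0\leq l\leq n/2$, at most $W+1$ of the numbers $\tilde a_{l,w}$ are positive, and they sum to $2h$. By concavity, this level contributes at most
\[
\frac{W+1}2\ln\left(35\Big(1+\frac{2h}{W+1}\Big)\right)=\left(\tfrac13+o(1)\right)W\ln h
\]
to \eqref{eq:entropy}. There are $o(n)$ levels $l<n_0$, and each contributes $O(W\ln h)$. Hence
\[
\Gamma\leq(1+o(1))\frac n2\left(\frac{\pi^2\sigma^2h}{W^2}+\frac W3\ln h\right)=(1+o(1))\frac{n\tau}2.
\]

In case~\ref{ii}, apply Lemma~\ref{le:entropy} to $\mathcal C_2$. The first term in \eqref{eq:entropy} is $O_\eps(he^{-\lambda})=O_\eps(n^{3/2}\ln n)=o(\Psi)$. For large $n$, there are $O(\eps n^{3/2}\sqrt\lambda)$ points outside $\Omega$ with $\tilde a_{l,w}>0$. Each contributes $O(\ln h)$, for a total of $O(\eps)\Psi$. For large $n$ we also have $\tilde a_{l,w}\leq\bar a_{l,w}/P(\mathcal C_2)\leq2\bar a_{l,w}$, so a point of $\Omega$ contributes at most $\frac12\ln\bar a_{l,w}+O(1)$. Both $\Omega$ and $\bar a_{l,w}$ are invariant under \eqref{eq:rot}, and any single level contributes $o(\Psi)$. Therefore
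\[
\Gamma\leq\frac14\sum_{(l,w)\in\Omega}\ln\bar a_{l,w}+(O(\eps)+o(1))\Psi.
\]
Apply Lemma~\ref{le:ellipse} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:GE} and Lemmas~\ref{le:E1}, \ref{le:E2} and \ref{le:Gup}, parts~\ref{i} and \ref{ii} hold with $\Gamma$ in place of $\Delta$.

For part~\ref{iii}, note that $\Gamma=\Gamma(h)$ is nondecreasing in $h$. Indeed, one more string adds an independent vector to $(a_{l,w})$, and this cannot increase the largest point probability. Let $h'=\lceil xn^{3/2}\ln n\rceil$ with $1/n\leq x\leq n$. By the first two parts, $\Gamma(h')/(n^{3/2}\ln n)$ is $\Theta(x^{1/3})$ if $x\to0$, and is $\Theta(\sqrt{\ln x})$ if $x\to\infty$. Since $x$ may approach either limit arbitrarily slowly, monotonicity prevents $\Gamma(h)/(n^{3/2}\ln n)$ from tending to $0$ or $\infty$ along any subsequence. Thus $\Gamma=\Theta(h)$.

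In all three cases $\Gamma\to\infty$, so Lemma~\ref{le:labels} gives $\Delta=(1+o(1))\Gamma$.
\end{proof}

\begin{remark}
The two theorems together determine the growth of $\Lambda_h$. Take $n=h^2$ and $\bar w=\lfloor n/2\rfloor$. Since $\Lambda_h\leq16^h$, Theorem~\ref{thm:fixed} gives $\ln L(n,\bar w,h)=\frac n4\ln\Lambda_h+O(n)$, while $\ln Z=hn\ln2+O(n)$. Theorem~\ref{thm:main}\ref{i} then shows that, as $h\to\infty$,
\[
\Lambda_h=16^h\exp\left(-(1+o(1))\big(\tfrac32\pi^2h\ln^2h\big)^{1/3}\right).
\]
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have studied the largest number of multisets of strings that share their prefix-suffix compositions, which is also the worst-case output size of the listing algorithm of \cite{yang}. For fixed $h$, with balanced or unrestricted weights, we found it up to a factor depending only on $h$. For subexponentially growing $h$ and any limiting relative weight in $(0,1)$, we found the asymptotics of $\Delta$ on both sides of a transition at $h\asymp n^{3/2}\ln n$.

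Three cases are left open. First, what is the exact exponential growth rate of $L(n,\bar w,h)$ for fixed $h\geq2$ and $\rho\neq1/2$? The construction in Lemma~\ref{le:fixed-low} is special to slope $1/2$. Second, does $\Delta/h$ converge when $h/(n^{3/2}\ln n)$ tends to a positive constant? We expect a limit given by a shape optimization problem for the Brownian bridge. Third, what happens when $h$ is exponential in $n$? There, the Gaussian approximation behind Lemma~\ref{le:ellipse} fails, and repeated strings may no longer be negligible.

\appendices

\section{Proof of Lemma~\ref{le:ellipse}}\label{app:ellipse}

Let $(l,w)\in\Omega$, and write $w-pl=\xi y_l$ with $|\xi|\leq1-\eps$. We have
\[
P(X_l=w)=\frac{R(X_l=w)\,R(X_{n-l}=\bar w-w)}{R(X_n=\bar w)}.
\]
Apply \eqref{eq:local} to the three factors. Since $y_l=O(\sqrt{n\lambda})$, the error terms add up to $O_\eps(1+\lambda^{3/2}n^{-1/2})=o(\lambda)$. The quadratic terms add up to
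\[
\frac{\xi^2y_l^2}{2pq}\left(\frac1l+\frac1{n-l}\right)=(1+o(1))\lambda\xi^2.
\]
It follows that
\[
\ln\bar a_{l,w}=\ln h-\tfrac12\ln n-\lambda\xi^2+o(\lambda)=\ln(n\ln n)+(1-\xi^2+o(1))\lambda.
\]
As $1-\xi^2\geq\eps(2-\eps)$, this proves the first statement.

At a fixed level, the values of $\xi$ are spaced $1/y_l=o(1)$ apart. Also $\ln h-\frac12\ln n-\frac13\lambda=\frac23\ln h+\frac13\ln\ln n$. Hence
\begin{align*}
\sum_{w:\,(l,w)\in\Omega}\ln\bar a_{l,w}
&=y_l\int_{-1}^1\big(\ln h-\tfrac12\ln n-\lambda\xi^2\big)\,d\xi+(O(\eps)+o(1))\,y_l\ln h\\
&=\left(\tfrac43+O(\eps)+o(1)\right)y_l\ln h.
\end{align*}
Finally, $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$, so
\[
\sum_{\eps n\leq l\leq(1-\eps)n}y_l=\left(\frac\pi8+O(\eps)+o(1)\right)\sigma\sqrt{2\lambda}\;n^{3/2}.
\]
The second statement follows, since $\frac43\cdot\frac\pi8\cdot\sqrt2=4\cdot\frac\pi{12\sqrt2}$.

\section{Proof of Lemma~\ref{le:confine}}\label{app:confine}

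We begin with a maximal inequality that holds for every length and weight. Under $P$, the sequence $S_l/(n-l)$, $0\leq l<n$, is a martingale. The hypergeometric variable $X_k$ has variance $v_k=pq\,k(n-k)/(n-1)$ and is distributed as a sum of independent Bernoulli variables \cite{vm}. So Bernstein's bound applies to its moment generating function. Combining this bound with Doob's inequality for $\exp(\pm s(n-k)S_l/(n-l))$ and optimizing over $s>0$, we obtain, for $1\leq k<n$ and $x>0$,
\begin{equation}\label{eq:max}
P\left(|S_l|\geq\frac{n-l}{n-k}\,x\ \text{ for some }l\leq k\right)\leq2\exp\left(-\frac{x^2}{2v_k+x}\right).
\end{equation}

\emph{Part (a).} We use Mogulskii's small deviation theorem for triangular arrays \cite[Lemma~2.1]{ghs}. For independent bits of mean $p\to\rho$, it states that if $W\to\infty$ and $W^2=o(k)$, then
\[
R\big(|S_l|\leq W/2\text{ for all }l\leq k\big)=\exp\left(-(1+o(1))\frac{\pi^2\sigma^2k}{2W^2}\right).
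\]
Take $k=n-n_0=(1-o(1))n$, and condition on any first $k$ bits satisfying this event. The total weight is $\bar w$ exactly when the last $n_0$ bits have weight $pn_0-S_k$. Since $|S_k|\leq\sqrt{n_0}/2$, estimate \eqref{eq:local} shows that this has probability at least a constant multiple of $n_0^{-1/2}$.

Given also this event, the last $n_0$ bits form a uniform string of their weight. Apply \eqref{eq:max} to that string and to its reversal, up to time $\lfloor n_0/2\rfloor$ and with $x=\sqrt{n_0}$. The variance at that time is at most $(1+o(1))n_0/16$. So for large $n$, with probability at least $1-4e^{-7}>1/2$, the path of that string stays within $2\sqrt{n_0}$ of the chord joining its ends. In that case, $|S_l|\leq W/2+2\sqrt{n_0}\leq3W$ for all $l>k$.

Since $R(X_n=\bar w)=O(n^{-1/2})$ and $n_0\leq n$, we conclude that
\[
\ln\frac1{P(\mathcal C_1)}=\ln\frac{R(X_n=\bar w)}{R(\mathcal C_1)}\leq(1+o(1))\frac{\pi^2\sigma^2n}{2W^2}+O(1).
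\]
The last term is negligible because $n/W^2\to\infty$.

\emph{Part (b).} Let $I$ be the set of integers in $[\eps n,(1-\eps)n]$. By uniform continuity, there is a constant $\delta'=\delta'(\eps)>0$ such that
\[
\frac{n-l}{n-k}\Big(1+\frac\eps2\Big)y_k\leq(1+\eps)y_l\qquad\text{for all }l,k\in I\text{ with }l\leq k\leq l+\delta'n.
\]
Choose $O_\eps(1)$ points $k\in I$, including both ends of $I$, with consecutive gaps at most $\delta'n$. At each of them, apply \eqref{eq:max} with $x=(1+\eps/2)y_k$. Since $x=o(n)$ and $v_k=\Theta_\eps(n)$, we have $x^2/(2v_k+x)\geq\lambda$ for large $n$. Thus all constraints with $l\in I$ hold outside an event of probability $O_\eps(e^{-\lambda})$.

Outside the same event, the point $k=\lceil\eps n\rceil$ gives, for all $l<\eps n$ and large $n$,
\[
|S_l|\leq(1+o(1))\frac{1+\eps/2}{1-\eps}\sqrt{2\sigma^2\eps n\lambda}\leq\sqrt{\eps n\lambda},
\]
where we used $\sigma^2\leq1/4$ and $\eps<1/10$. By reversal, the constraints with $l>(1-\eps)n$ also fail with probability $O_\eps(e^{-\lambda})$. This completes the proof.

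\end{document}
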